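# Arbitrarily slow convergence for neural network based autoregressive processes with finitely valued errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform central limit theorem of Kirch and Tadjuidje Kamgaing assumes β-mixing. We show that without this assumption no rate in the uniform law of large numbers remains, even for the autoregressive model that motivates the theorem. Take the logistic activation and any non-degenerate error law with finite support. We construct one compact family of networks with two lags such that, for every $r_n=o(n)$, some member has a bounded causal stationary solution whose centered partial sums exceed $r_n$ with probability tending to one. The same family realizes, up to constants, every regularly varying variance growth with index strictly between 1 and 2. Moreover, residual based change-point tests with a constant fitted function and nonrandom critical values cannot both hold their level on this family and have asymptotic power one against a local mean change.

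**Keywords:** Uniform central limit theorem, neural network, autoregressive process, long memory, change-point test

**AMS Subject Classification 2020:** 60F05, 62M10, 62M45, 37H12

## 1 Introduction

Limit theorems for parametric time series are often proved under a mixing assumption that is not part of the model. One would like to know how much of the conclusion the model itself guarantees.

We study this question for the autoregression

$$X_t=f(\mathbb X_{t-1},\theta_0)+e_t,\qquad f(\mathbf x,\theta)=\nu_0+\sum_{h=1}^H\nu_h\,\psi(\langle\boldsymbol\alpha_h,\mathbf x\rangle+\beta_h),\tag{1.1}$$

where $\mathbb X_{t-1}=(X_{t-1},\dots,X_{t-p})$, the activation $\psi$ is a sigmoid, and the errors are i.i.d. with positive variance. Put

$$U_n(\theta)=\sum_{t=1}^n\big(f(\mathbb X_t,\theta)-\mathbb Ef(\mathbb X_t,\theta)\big).$$

For compact $\Theta$ and continuous $\psi$, stationarity and ergodicity give $\sup_{\Theta}|U_n|=o(n)$ almost surely. Kirch and Tadjuidje Kamgaing [13] prove a uniform central limit theorem, and hence the order $O_P(\sqrt n)$, under β-mixing and some regularity conditions. This allows them to treat local alternatives in change-point analysis.

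The known results on (1.1) might suggest that mixing is only a technical device here. If the errors have an everywhere positive density, the process is geometrically ergodic (Trapletti et al. [17]). Under a similar assumption, Zhao et al. [18] show that recurrent networks with bounded activation and output functions have short memory. With discrete errors even a linear autoregression need not be mixing (Andrews [1]), but central limit theorems survive under contraction (Hennion and Hervé [6]; see [5] for weak dependence of contracting network models). Khomidov [12] obtains quantitative convergence to a unique stationary law for an autoregression with binary errors and a neutral fixed point.

We show that in general the model guarantees nothing beyond $o(n)$. The activation, the error law, the number of neurons and all inner weights are fixed before the rate is prescribed. Only finitely many bounded output weights depend on the rate.

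Slow convergence is classical when a whole function may be adapted to the rate, such as the observable (Krengel [14]) or the shape of a map near a neutral fixed point (Holland [8]). That freedom is not available in a finite-dimensional analytic family. Our construction borrows several ideas:

- Delay at a neutral fixed point goes back to Pomeau and Manneville [15]; see [2] for random maps.
- Attraction followed by a jump to a common fixed point is the scheme of critical intermittency (Homburg et al. [9], Kalle and Zeegers [11]). This is the closest earlier work known to us. It yields polynomial bounds on correlations, with exponents determined by the probabilities and the orders of the maps.
- Storing an infinite sequence in one real weight through a Cantor set is due to Siegelmann and Sontag [16]. Hofbauer and Keller [7] use symbolic sequences to produce irregular statistics in the deterministic quadratic family.
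- The passage from heavy tails to one-sided deviations follows Feller's unfavorable fair games [4].

The new step is a recursion in which the digits of one parameter prescribe the whole tail of the delay, up to constants, and in which this property survives approximation by a network.

Section 2 states the lower bounds, Section 3 gives their consequences for change-point tests, and Section 4 contains the proofs.

## 2 Lower bounds without mixing

We work under two assumptions.

**E. 1.** The activation $\psi$ is infinitely differentiable, has a bounded first derivative, and satisfies $\psi(-\infty)=0$ and $\psi(x)+\psi(-x)=1$.

The main example is the logistic function, for which every network is real analytic.

**E. 2.** The errors $e_t$, $t\in\mathbb Z$, are i.i.d., and their support $\mathcal E$ is finite with at least two points.

Examples are symmetric signs and a normal law rounded to finitely many values.

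**Definition 2.1.** *A solution of (1.1) is causal and stationary if $X_t=\Phi(e_t,e_{t-1},\dots)$ for all $t\in\mathbb Z$ with one measurable function $\Phi$.*

Such a solution is ergodic, and $e_t$ is independent of its past, as the model in [13] requires. Under E.1 and E.2 it is bounded. It therefore satisfies the activation, moment and entropy conditions of Theorem 2.1 in [13], so that only the mixing condition is in question.

We write $\asymp$ when the ratio of two quantities stays between positive constants.

**Theorem 2.1.** *Assume E.1 and E.2, and let $p=2$. There are $H$ and a compact cube $\Theta\subset\mathbb R^{4H+1}$, depending only on $\psi$ and the error law, with the following properties.*

*a) For every positive sequence $r_n=o(n)$ there are $\theta_0\in\Theta$ and a causal stationary solution of (1.1) such that*

$$\frac{U_n(\theta_0)}{r_n}\xrightarrow{P}\infty,\qquad \frac1{r_n}\sum_{t=1}^n(X_t-\mathbb EX_t)\xrightarrow{P}\infty .$$

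*b) For every regularly varying function $\varphi$ with index in $(1,2)$ there are $\theta_0\in\Theta$ and a causal stationary solution of (1.1) such that, as $n\to\infty$,*

$$\operatorname{Var}\Big(\sum_{t=1}^nX_t\Big)\asymp\operatorname{Var}U_n(\theta_0)\asymp\mathbb E\sup_{\theta\in\Theta}U_n(\theta)^2\asymp\varphi(n).$$

Part a) is optimal by the uniform law of large numbers. It holds along the full sequence and at the true parameter, so the size of the function class plays no role. Part b) shows that one architecture produces long memory with every Hurst index in $(1/2,1)$ and every slowly varying correction.

The stationary solution in these examples is not unique, because $X_t=e_t$ is another one. However, every solution started in a certain open set merges in probability with the one we construct (see Lemma 4.4 and its proof). We give no numerical value of $H$ and make no claim for $p=1$.

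## 3 Change-point tests under local alternatives

The tests in [13] allow the fitted network to be misspecified. We consider the case in which a constant is fitted to observations $Z_1,\dots,Z_n$, so that $\hat S_n(j)=\sum_{t\le j}(Z_t-\bar Z_n)$. The statistics become

$$T_{1,n}=\max_{0<j<n}\sqrt{\frac n{j(n-j)}}\,|\hat S_n(j)|,\qquad T_{2,n}=\max_{0<j<n}\frac{|\hat S_n(j)|}{\sqrt n\,q(j/n)},$$

$$T_{3,n}=\max_{G<j\le n}\frac{|\hat S_n(j)-\hat S_n(j-G)|}{\sqrt G}.$$

**E. 3.** The weight is $q(t)=(t(1-t))^{\vartheta}$ with $0\le\vartheta<1/2$. The bandwidth satisfies $(\log n)/G\to0$ and $G/n\to0$.

For bounded data the largest possible orders of the three statistics are $\sqrt n$, $\sqrt n$ and $\sqrt G$. A series without a change can come arbitrarily close to these orders.

**Theorem 3.1.** *Assume E.1 – E.3, let $\Theta$ be the cube constructed for Theorem 2.1, and let $0<\delta_n\to0$. There are $\theta_0\in\Theta$ and a causal stationary solution of (1.1) such that the following holds for $Z_t=X_t$.*

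*a) $n^{-\gamma}T_{1,n}\xrightarrow{P}\infty$ and $n^{-\gamma}T_{2,n}\xrightarrow{P}\infty$ for every $\gamma<1/2$.*

*b) Along a nonrandom subsequence,*

$$\frac{T_{1,n}}{\delta_n\sqrt n}\xrightarrow{P}\infty,\qquad\frac{T_{2,n}}{\delta_n\sqrt n}\xrightarrow{P}\infty,\qquad\frac{T_{3,n}}{\delta_n\sqrt G}\xrightarrow{P}\infty .$$

By a), the first two tests with their usual critical values reject this true null hypothesis with probability tending to one. By b), larger critical values lose every local mean change, however slowly it shrinks.

**Corollary 3.2.** *Assume E.1 – E.3, and let $T_n$ be one of the three statistics. Let $c_n$ be nonrandom with $\limsup P(T_n>c_n)<1$ whenever the data are a causal stationary solution of (1.1) with $\theta_0\in\Theta$. Then for all $\Delta_n\to0$ and $0<\lambda<1$, the alternative $Z_t=e_t+\Delta_n1_{\{t>\lambda n\}}$ satisfies*

$$\liminf_{n\to\infty}P(T_n>c_n)=0.$$

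These results concern the constant fit only. They make no assertion about tests based on a correctly specified network.

## 4 Proofs

We write $X_t=e_t+\rho s_t$ with $s_t\in[0,1]$, where $\rho>0$ is smaller than all distances between points of $\mathcal E$. Then $X_t$ reveals both $e_t$ and $s_t$.

The sequence $s_t$ will run through cycles. It first rises towards 1, while a ratio of two linear forms records the recent errors as a point near a Cantor set. At a random time it drops towards the neutral fixed point 0. The closer the recorded point is to a parameter $c$, the deeper the drop and the longer the way back.

We use the maximum norm on $\mathbb R^2$ and the associated operator norms. Up to the end of Lemma 4.2, the constants $C$ and those in $\asymp$ depend only on the error law.

Call $\Gamma:[1,\infty)\to(0,1]$ *admissible* if $\Gamma(1)=1$, $\int_1^\infty\Gamma\le2$, $x^{1/2}\Gamma(x)$ is nonincreasing and $x^2\Gamma(x)$ is nondecreasing. Admissible functions form a convex set and satisfy

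$$b^{1/2}\le\Gamma(x)/\Gamma(bx)\le b^2\qquad(b,x\ge1).\tag{4.1}$$

Put $\bar\Gamma(x)=\int_x^\infty\Gamma$.

Split $\mathcal E$ into nonempty sets $\mathcal E_0,\mathcal E_1$ with probabilities $\pi_0,\pi_1$, and let $\xi_t=i$ if $e_{t-1}\in\mathcal E_i$. Fix $\kappa_0,\kappa_1\in(0,1)$ with

$$\kappa_0^8\ge\pi_0,\qquad\kappa_1\le\pi_0\pi_1,\qquad\kappa_0+\kappa_1<1,$$

and put $\lambda_i=\kappa_i^{1/N}$. For a binary word $w$, let $\pi(w)$, $\kappa(w)$ and $\lambda(w)$ be the products over its letters. Let $\mathcal W$ be the set of finite words without two adjacent ones, including the empty word. Its words of length $l$ have total probability at most $(1-\pi_1^2)^{\lfloor l/2\rfloor}$. We can therefore fix the integer $N$ so large that

$$\sum_{w\in\mathcal W}\pi(w)\lambda(w)^{-6}<\infty.\tag{4.2}$$

Let $k+1$ be the first $t\ge1$ with $\xi_t=\xi_{t-1}=1$, and put $w=\xi_k\xi_{k-1}\cdots\xi_1\in\mathcal W$. For $\omega\in\{0,1\}^{\mathbb N}$ write $\omega|m=\omega_1\cdots\omega_m$. With $m$ the length of the longest common prefix of $w$ and $\omega$, define

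$$V=\lambda(w)^{-2}\kappa(\omega|m)^{-2}.$$

Note that $V\ge1$ and $k\le C\log V$.

**Lemma 4.1.** *For every admissible $\Gamma$ there is $\omega$ with the following property. For each $x\ge1$ there is a nonrandom $k_x$ such that, given either value of $\xi_0$,*

$$C^{-1}\Gamma(x)\le P(V>x,\ k=k_x)\le P(V>x)\le C\,\Gamma(x).$$

*In particular $\mathbb EV\le C$.*

**Proof.** Put $b_m=\lambda(\omega|m)^{-2}\kappa(\omega|m)^{-2}$. Appending the letter $i$ multiplies $b_m$ by a factor in $[\kappa_i^{-2},\kappa_i^{-4}]$.

Consider the ratio $\pi(\omega|m)/\Gamma(b_m)$, which equals 1 for $m=0$. By (4.1), appending $0$ multiplies it by a factor in $[\pi_0,\pi_0\kappa_0^{-8}]\subset[\pi_0,1]$. Appending the block $10$ multiplies it by a factor between $\pi_0\pi_1/\kappa_1\ge1$ and $(\kappa_0\kappa_1)^{-8}$. Build $\omega$ by appending $10$ when the ratio is at most 1, and $0$ otherwise. Then $\omega_1=1$, no two ones are adjacent, and $\pi(\omega|m)\asymp\Gamma(b_m)$ for all $m$.

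Writing $w=(\omega|m)w'$ gives $V=b_m\lambda(w')^{-2}$. By (4.2) and then (4.1),

$$P(V>x)\le C\sum_{m\ge0}\Gamma(b_m)\min\{1,(b_m/x)^3\}\le C\,\Gamma(x)\sum_{m\ge0}\min\{b_m/x,\,(x/b_m)^{1/2}\}.$$

The last sum is bounded because $b_m$ grows geometrically.

For the lower bound, let $m\ge1$ be the first index with $b_m>x$, so that $b_m\le Cx$. On the event $(\xi_1,\dots,\xi_{m+2})=(0,\omega_m,\dots,\omega_1,1)$ we have $k=m+1$ and $V\ge b_m$. This event has probability $\pi_0\pi_1\pi(\omega|m)\ge\Gamma(x)/C$. ∎

We next define a recursion whose cycle length is comparable to $V$. For $d_0,d_1>0$ let

$$A_{ij}=\lambda_i(d_i/d_j-\kappa_i),\qquad B_{ij}=\lambda_i\lambda_j\kappa_jd_i/d_j .$$

If $d_i=1+\kappa_i$ for both $i$, then $A_{ij}=\lambda_i(1-\kappa_i\kappa_j)/(1+\kappa_j)>0$ and $A_{ij}+B_{ij}\le\lambda_i<1$. Fix $d_0=1+\kappa_0$ and $d_1$ slightly larger than $1+\kappa_1$, so that still $A_{ij},B_{ij}>0$ and $A_{ij}+B_{ij}<1$.

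For $v=(a,a')$ with positive coordinates, put

$$M_{ij}v=(A_{ij}a+B_{ij}a',\,a),\qquad x_j(v)=\frac{a+\lambda_j\kappa_ja'}{d_j},\qquad y_j(v)=\frac a{x_j(v)},$$

and let $g_i(y)=d_i-\kappa_iy$. The matrices $M_{ij}$ are invertible and have norm at most 1. Since $A_{ij}a+B_{ij}a'=\lambda_i(d_ix_j(v)-\kappa_ia)$, we have

$$x_i(M_{ij}v)=\lambda_ix_j(v),\qquad y_i(M_{ij}v)=g_i(y_j(v)).\tag{4.3}$$

Write $g_w=g_{w_1}\circ g_{w_2}\circ\cdots$ and $c(\omega)=\lim_mg_{\omega|m}(1)$. Let $I$ be the smallest closed interval containing all $c(\omega)$. It contains the distinct fixed points of $g_0$ and $g_1$, the first of which is 1. The intervals $g_0(I),g_1(I)\subset I$ together contain both endpoints of $I$ and have total length less than $|I|$. Hence they are disjoint. If $m$ is the length of the longest common prefix of a word $w$ and $\omega$, it follows that

$$|g_w(1)-c(\omega)|+\kappa(w)\asymp\kappa(\omega|m).\tag{4.4}$$

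For $z=(s,s')\in[0,1]^2$ write $v=(a,a')=(1-s,1-s')$ and $u=1/s$. For $c\in I$ define the polynomial

$$Q_c(v)=(a-cx_1(v))^2+x_1(v)^{2N+2}.$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For $0<\eta\le1$ let

$$F_{ij}(z)=\chi(u-3)\frac s{1-s}+(1-\chi(u-3))\,(1-A_{ij}a-B_{ij}a'),\qquad(i,j)\ne(1,1),$$

$$F_{11}(z)=\chi(u-9)\frac s{1-s}+(1-\chi(u-9))\,\frac{Q_c(v)}{6Q_c(v)+\eta}.$$

Near $s=0$ these functions equal $s/(1-s)$, which is the map $u\mapsto u-1$. Near $s=1$ the first summands vanish. They are thus smooth in $(c,z)$ on a neighborhood of $I\times[0,1]^2$.

With $z_t=(s_t,s_{t-1})$, consider

$$s_t=F_{\xi_t\xi_{t-1}}(z_{t-1})+R_{e_{t-1},e_{t-2}}(z_{t-1}),\tag{4.5}$$

where the remainders are smooth and satisfy

$$|R_{e,e'}(z)|+\|\nabla R_{e,e'}(z)\|\le\eta\,\operatorname{dist}(z)^J,\qquad z\in[0,1]^2.\tag{4.6}$$

Here $\operatorname{dist}(z)$ is the distance from $z$ to the nearest corner of the square. Put

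$$K=[\tfrac18,\tfrac14]\times[\tfrac1{10},\tfrac14],\qquad\sigma=\min\{t\ge k+2:s_t\ge\tfrac18\}.$$

The symbol $D$ denotes differentiation with respect to $z_0$, with the errors and the time index held fixed.

**Lemma 4.2.** *There are $J\in\mathbb N$ and $\eta_0>0$, depending only on the error law, with the following property. Let $\eta\le\eta_0$, $c=c(\omega)$, $z_0\in K$ and $k<\infty$, and assume (4.6). Then $\sigma<\infty$, $z_t\in(0,1)^2$ for $0\le t\le\sigma$, $z_\sigma\in K$, and*

*a) $C^{-1}\eta V\le\sigma-k\le\sigma\le CV$;*

*b) $s_k\ge1/8$, and $s_t\le2/(\sigma-t)$ for $k<t<\sigma$;*

*c) $\|Dz_\sigma\|\le C\eta V$ and $\sum_{0\le t<\sigma}\|Dz_t\|\le CV$.*

**Proof.** We decrease $\eta_0$ finitely many times without further mention.

*Step 1: the rise, $t\le k$.* If $k\ge1$, then $s_1$ is within $\eta$ of $s_0/(1-s_0)\in[1/7,1/3]$, so $z_1\in[1/8,1/2]^2$.

For $z\in[1/8,1)^2$ and $(i,j)\ne(1,1)$, the number $1-F_{ij}(z)$ is a convex combination of $A_{ij}a+B_{ij}a'$ and $a(1-s^2/a^2)$. The second term is used only if $s\le1/3$, and it then lies in $[1/2,48a/49]$. The remainder is at most $\eta\|v\|$ in absolute value. Hence there are $\gamma_1,\gamma\in(0,1)$, not depending on $J$, such that by induction $z_t\in[1/8,1)^2$ and

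$$\gamma_1\|v_{t-1}\|\le a_t\le\gamma^2\|v_{t-1}\|\qquad(2\le t\le k).$$

Thus $s_t\ge1/8$, $a_t\ge\gamma_1^t/2$ and $\|v_t\|\le\gamma^{t-2}$ for $0\le t\le k$.

Fix $n_0$ with $\gamma^{n_0-2}\le2/3$. For $n_0<t\le k$ the cutoff vanishes, so with $M_t=M_{\xi_t\xi_{t-1}}$,

$$v_t=M_tv_{t-1}-\big(R_{e_{t-1},e_{t-2}}(z_{t-1}),\,0\big).$$

Let $L\ge1$ bound all $\|M_{ij}^{-1}\|$, and also $1+\sup\|\nabla F_{ij}\|$ for $(i,j)\ne(1,1)$. Then $\|Dv_t\|\le L^t$ for $t\le k$. Choose $J\ge4(2N+2)$ with $L^2\gamma^J\le1/2$.

Put $l=\min(k,n_0)$ and $\tilde v_t=(M_t\cdots M_{l+1})^{-1}v_t$ for $l\le t\le k$. By (4.6), for $l<t\le k$,

$$\|\tilde v_t-\tilde v_{t-1}\|+\|D\tilde v_t-D\tilde v_{t-1}\|\le\eta L^{2t}\gamma^{J(t-3)}\le C\eta2^{-t}.$$

Both coordinates of $\tilde v_t$ therefore lie in $[1/C,C]$, and $\|D\tilde v_t\|\le C$. Since $\|M_t\|\le1$,

$$\|Dz_t\|\le C\qquad(0\le t\le k).\tag{4.7}$$

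*Step 2: the drop.* Put $\tilde w=\xi_k\cdots\xi_{l+1}$, $\tilde x=x_{\xi_l}(\tilde v_k)$ and $\tilde y=y_{\xi_l}(\tilde v_k)$. Then $\tilde x\asymp1$, and $\tilde y$, $D\tilde x$, $D\tilde y$ are bounded. Since $\xi_k=1$, (4.3) gives

$$Q_c(v_k)=\lambda(\tilde w)^2\tilde x^2\Big[(g_{\tilde w}(\tilde y)-c)^2+\kappa(\tilde w)^2\tilde x^{2N}\Big].$$

The word $w$ extends $\tilde w$ by at most $n_0$ letters. Hence $\lambda(\tilde w)\asymp\lambda(w)$, $\kappa(\tilde w)\asymp\kappa(w)$ and $|g_{\tilde w}(\tilde y)-g_w(1)|\le C\kappa(w)$. By (4.4), the bracket is of exact order $\kappa(\omega|m)^2$. Its derivative is at most $C$ times its value, because $|g_{\tilde w}'|=\kappa(\tilde w)$. For $W=1/Q_c(v_k)$ we obtain

$$W\asymp V,\qquad\|DW\|\le CV.\tag{4.8}$$

For $t>k$ let $\bar u_t=1/F_{\xi_t\xi_{t-1}}(z_{t-1})$, and let $R_t$ be the remainder in (4.5). Then

$$u_t=\frac{\bar u_t}{1+\bar u_tR_t},\qquad Du_t=\frac{D\bar u_t-\bar u_t^2DR_t}{(1+\bar u_tR_t)^2}.\tag{4.9}$$

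As $u_k\le8$, we have $\bar u_{k+1}=6+\eta W\le CW$. Moreover $\|v_k\|^{2N+2}\le Cx_1(v_k)^{2N+2}\le C/W$, so

$$\|v_k\|^J\le C\bar u_{k+1}^{-4}.\tag{4.10}$$

Now (4.6) – (4.10) yield

$$|u_{k+1}-6-\eta W|\le0.1,\qquad\|Du_{k+1}\|\le C\eta V.\tag{4.11}$$

*Step 3: the return, $k+2\le t\le\sigma$.* Here $u_{t-1}\ge5.9$, by (4.11) and the definition of $\sigma$.

If $u_{t-1}\ge10$ or $(\xi_t,\xi_{t-1})\ne(1,1)$, then $\bar u_t=u_{t-1}-1$. Otherwise $\bar u_t$ lies between $u_{t-1}-1$ and $6+\eta/Q_c(v_{t-1})$. The latter number is in $[6,6.1]$, because $a_{t-1}\ge4/5$ implies $Q_c(v_{t-1})\ge1/C$. In this second case, the partial derivatives of $\bar u_t$ with respect to $u_{t-1}$ and $s_{t-2}$ are bounded by $C$ and $C\eta$, respectively.

We claim that

$$\operatorname{dist}(z_{t-1})^J\le Cu_{t-1}^{-4},\qquad|u_t-\bar u_t|\le0.1 .$$

The first inequality implies the second by (4.9), since $\bar u_t\le2u_{t-1}$. For $t=k+2$ the first inequality follows from (4.10), using the corner $(0,1)$. For larger $t$, the claim at time $t-1$ gives $0<s_{t-2}\le2s_{t-1}$, and we use the corner $(0,0)$. This proves the claim by induction. Together with (4.9), it also gives

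$$\|Du_t\|\le(1+Cu_{t-1}^{-2})\|Du_{t-1}\|+C\eta\,u_{t-1}^{-2}\|Ds_{t-2}\|.\tag{4.12}$$

If $u_{t-1}\le8$, then $u_t\le7.1$ and $t=\sigma$. If $u_{t-1}>8$, then $0.9\le u_{t-1}-u_t\le5$. Thus $\sigma$ is finite, $u_\sigma\in[4.8,8]$ and $u_{\sigma-1}\in[5.9,10]$, which shows $z_\sigma\in K$. We also get

$$u_t\ge0.9(\sigma-t)\quad(k<t<\sigma),\qquad u_{k+1}\le8(\sigma-k).$$

With (4.8), (4.11) and $k\le CV$, this proves a) and b). It also shows that $\sum_{k<t<\sigma}u_t^{-2}\le C$.

For $t=k+2$, inequalities (4.7), (4.11) and (4.12) give $\|Du_{k+2}\|\le C\eta V$. Afterwards $\|Ds_{t-2}\|\le\|Du_{t-2}\|$, so $\max(\|Du_t\|,\|Du_{t-1}\|)$ grows by a factor of at most $1+Cu_{t-1}^{-2}$ at step $t$. Hence $\|Du_t\|\le C\eta V$ for $k<t\le\sigma$. Since $\|Ds_t\|=u_t^{-2}\|Du_t\|$, part c) follows from this and (4.7). ∎

Fix $\eta\le\eta_0$ so small that Lemmas 4.1 and 4.2 give

$$\mathbb E\|Dz_\sigma\|\le1/2\tag{4.13}$$

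for all $z_0\in K$ and all values of $e_{-1}$. This choice does not depend on $\Gamma$.

**Lemma 4.3.** *There are $H$ and a compact cube $\Theta$ such that for every $c\in I$ some $\theta_0\in\Theta$ satisfies*

$$f\big((e,e')+\rho z,\theta_0\big)=\rho\big(F_{ij}(z)+R_{e,e'}(z)\big),\qquad e\in\mathcal E_i,\ e'\in\mathcal E_j,\ z\in[0,1]^2,$$

*with remainders obeying (4.6). Only $\nu_0,\dots,\nu_H$ depend on $c$.*

**Proof.** The squares $(e,e')+\rho[0,1]^2$ are disjoint. Let $S$ be their union, and let $\mathcal X$ be the space of restrictions to $S$ of smooth functions on $\mathbb R^2$, with the $C^{J+1}$ norm. The functions $\rho F_{ij}$ define an element $F^c\in\mathcal X$, and $\{F^c:c\in I\}$ is compact.

By Theorem 3 of Hornik [10], networks with a bounded nonconstant $C^m$ activation approximate any $C^m$ function uniformly on compact sets, together with its derivatives up to order $m$. Thus the linear space $\mathcal N$ of all networks is dense in $\mathcal X$.

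Let $\mathcal J$ map a function to its Taylor coefficients up to degree $J$ at all corners of all squares. This is a continuous linear map onto a finite-dimensional space. By density its restriction to $\mathcal N$ is onto as well, so it has a linear right inverse $\mathcal I$ with values in $\mathcal N$.

Given $\delta>0$, cover $\{F^c:c\in I\}$ by finitely many balls of radius $\delta$ centered at networks. If $F^c$ lies in the ball centered at $f_0$, put

$$f=f_0+\mathcal I\mathcal J(F^c-f_0).$$

Then $\mathcal Jf=\mathcal JF^c$ and $\|f-F^c\|\le(1+\|\mathcal I\mathcal J\|)\delta$. For small $\delta$, Taylor's formula at the nearest corner gives (4.6). All these networks are combinations, with bounded coefficients, of a constant and one finite set of neurons. ∎

From now on fix an admissible $\Gamma$, take $\omega$ from Lemma 4.1, and take $\theta_0$ from Lemma 4.3 with $c=c(\omega)$. Constants may now depend on all these choices.

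The substitution $X_t=e_t+\rho s_t$ turns (1.1) into a smooth recursion on $\mathbb R^2$ that agrees with (4.5) on $[0,1]^2$. The state $\zeta_t=(z_t,e_{t-1})$ is a Markov chain. Put $\mathcal K=K\times\mathcal E$. From any $\zeta\in\mathcal K$, the stopping time $\sigma$ ends a cycle in $\mathcal K$, where the next cycle begins. By Lemmas 4.1 and 4.2 and (4.1),

$$P_\zeta(\sigma>x)\asymp\Gamma(x)\qquad(x\ge1,\ \zeta\in\mathcal K).\tag{4.14}$$

**Lemma 4.4.** *a) Two chains started at $\zeta,\zeta'\in\mathcal K$ and driven by the same errors $e_0,e_1,\dots$ satisfy $\sum_{t\ge0}\mathbb E\|z_t-z'_t\|\le C$.*

*b) There is a causal stationary solution with $s_t\in[0,1]$, $P(\zeta_0\in\mathcal K)>0$ and $\bar s:=\mathbb Es_0>0$. Moreover $\mathbb E_\zeta s_t\to\bar s$ for every $\zeta\in\mathcal K$.*

*c) For this solution, $\tau=\min\{t\ge0:\zeta_t\in\mathcal K\}$ satisfies $P(\tau>n)\le C\bar\Gamma(n)$ for $n\ge1$.*

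**Proof.** a) The chain rule, the strong Markov property, (4.13) and Lemma 4.2 c) give

$$\sum_{t\ge0}\mathbb E_\zeta\|Dz_t\|\le C\sum_{j\ge0}2^{-j}.$$

If $\zeta$ and $\zeta'$ have the same error coordinate, we integrate this bound along a segment in the convex set $K$.

For the general case let $z^*=(1/7,1/7)$. From $z^*$, one step leads to a value $s_1$ within $\eta$ of $[1/6.1,1/6]$, so $z_1\in K$ whatever the errors. After one step, chains started at $(z^*,e)$ and $(z^*,e')$ are therefore in $\mathcal K$ and have the same error coordinate. The triangle inequality completes the proof of a).

b) Let $z_t^{(n)}$ be the value at time $t$ of the recursion started from $z^*$ at time $t-n$. At that time, the recursion defining $z_t^{(n+1)}$ is also in $K$. The joint law of the two states does not depend on $n$, and they are independent of the subsequent errors. By a),

$$\sum_n\mathbb E\|z_t^{(n+1)}-z_t^{(n)}\|<\infty .$$

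The almost sure limits $z_t\in[0,1]^2$ are a fixed function of $e_{t-1},e_{t-2},\dots$, and they solve the recursion by continuity. By a), a chain started anywhere in $\mathcal K$ merges with this solution in $L^1$.

The first $j$ cycles have expected total length at most $Cj$. With probability at least $1/2$ they end by time $2Cj$, so $\limsup_tP_\zeta(\zeta_t\in\mathcal K)>0$. As $\mathcal K$ is closed, the portmanteau theorem gives $P(\zeta_0\in\mathcal K)>0$. Hence $\bar s>0$.

c) By ergodicity, $\mathcal K$ is almost surely visited at negative times. Decomposing according to the last such visit and using (4.14), we get

$$P(\tau>n)\le\sum_{j\ge1}\sup_{\zeta\in\mathcal K}P_\zeta(\sigma>n+j)\le C\bar\Gamma(n).\qquad∎$$

For the stationary solution put $\sigma_0=\tau$, let $\sigma_1,\sigma_2,\dots$ be the ends of the following cycles, and put $\Lambda_j=\sigma_j-\sigma_{j-1}$. By (4.14), $\sigma_j-\sigma_0$ is stochastically dominated by a sum of $j$ i.i.d. integrable variables. So there is $c_*>0$ with

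$$P(\sigma_{\lceil c_*n\rceil}\le n)\to1.\tag{4.15}$$

Put $\underline s=\min(\bar s/2,1/9)$. Apply Lemma 4.1 with $x$ a large constant multiple of an integer $l\ge1$, and then Lemma 4.2 a) and b). This gives a nonrandom $k(l)$ such that, for all $\zeta\in\mathcal K$,

$$P_\zeta\Big(s_{k(l)}\ge\tfrac18,\ \ s_t\le\underline s\text{ for }k(l)<t\le k(l)+l,\ \ k(l)+l<\sigma\Big)\ge\Gamma(l)/C.\tag{4.16}$$

Finally, note that $U_n(\theta_0)=\rho\sum_{t=2}^{n+1}(s_t-\bar s)$.

**Proof of Theorem 2.1.** a) We may assume $r_n\ge\sqrt n$. Choose $3\le n_1<n_2<\cdots$ with $r_n/n\le4^{-j}$ for $n\ge n_j$, and put $\iota_j=1/\log n_j$. The function

$$\Gamma(x)=\Big(1-\sum_{j\ge1}2^{-j}\iota_j\Big)x^{-2}+\sum_{j\ge1}2^{-j}\iota_j\,x^{-1-\iota_j}\tag{4.17}$$

is admissible. For $n_{j-1}\le n\le n_j$ we have $\bar\Gamma(n)\ge2^{-j}/3$, so $n\bar\Gamma(n)/r_n\to\infty$. Since $\iota_j$ decreases strictly to 0, any finite number of terms is asymptotically negligible in both $\Gamma$ and $\bar\Gamma$. Consequently $\Gamma$ is regularly varying with index $-1$, and $x\Gamma(x)/\bar\Gamma(x)\to0$.

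Define $m_n$ by $m_n=n\bar\Gamma(m_n)$. Then $m_n\to\infty$ and $m_n=o(n)$, so eventually $m_n\ge n\bar\Gamma(n)$. Therefore

$$m_n/r_n\to\infty,\qquad n\Gamma(m_n)=\frac{m_n\Gamma(m_n)}{\bar\Gamma(m_n)}\to0.\tag{4.18}$$

Fix $\zeta^*\in\mathcal K$ and let $\Psi_n(\zeta)=\mathbb E_\zeta\sum_{0\le t<n}s_t$. By Lemma 4.4 a), the functions $\Psi_n-\Psi_n(\zeta^*)$ are uniformly bounded on $\mathcal K$ and converge there to some $\Psi$. The strong Markov property gives

$$\Psi_n(\zeta)=\mathbb E_\zeta\Big[\sum_{0\le t<\sigma\wedge n}s_t+\Psi_{(n-\sigma)^+}(\zeta_\sigma)\Big].$$

Subtract $\Psi_n(\zeta^*)$, and note that $\Psi_n(\zeta^*)-\Psi_{n-j}(\zeta^*)\to j\bar s$ for fixed $j$. Dominated convergence, with the bound $C+2\sigma$, yields

$$\Psi(\zeta)=\mathbb E_\zeta\Big[\sum_{0\le t<\sigma}s_t-\bar s\sigma+\Psi(\zeta_\sigma)\Big].\tag{4.19}$$

Put

$$\Xi_j=\sum_{\sigma_{j-1}\le t<\sigma_j}s_t+\Psi(\zeta_{\sigma_j})-\Psi(\zeta_{\sigma_{j-1}}),\qquad Y_j=\Xi_j-\bar s\min(\Lambda_j,m_n),$$

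and let $\mathbb E_{j-1}$ be the conditional expectation given the chain up to time $\sigma_{j-1}$. By (4.19) and (4.14),

$$\mathbb E_{j-1}Y_j=\bar s\,\mathbb E_{j-1}(\Lambda_j-m_n)^+\ge\bar\Gamma(m_n)/C=m_n/(Cn).$$

By Lemma 4.2, $|\Xi_j|\le C(1+\log V_j)$, where $V_j$ is the variable $V$ of the $j$th cycle. Karamata's theorem [3] therefore gives

$$\mathbb EY_j^2\le C+C\int_1^{m_n}x\Gamma(x)\,dx\le Cm_n^2\Gamma(m_n).$$

Doob's inequality and (4.18) imply

$$\max_{i\le n}\Big|\sum_{j\le i}(Y_j-\mathbb E_{j-1}Y_j)\Big|=o_P(m_n).$$

Also $\max_{j\le n+1}\Lambda_j=o_P(m_n)$, by (4.1), (4.14) and (4.18). In particular, with probability tending to one, none of these cycle lengths is truncated.

Let $j_n$ be the number of cycles completed by time $n$. By (4.15), $c_*n\le j_n\le n$ with probability tending to one. The terms involving $\Psi$ telescope, so

$$\sum_{t=1}^n(s_t-\bar s)=\sum_{j\le j_n}Y_j+o_P(m_n)\ge m_n/C+o_P(m_n).$$

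Both assertions follow from (4.18), because $\sum_{t\le n}(e_t-\mathbb Ee_t)=O_P(\sqrt n)$.

b) The function $\varphi(x)/x^3$ is regularly varying with index in $(-2,-1)$. By the representation theorem [3], it is asymptotic to a constant multiple of

$$\Gamma(x)=\exp\int_1^x\iota(y)\,\frac{dy}y,$$

where $\iota(y)$ tends to this index. Setting $\iota=-2$ on a sufficiently long initial interval makes $\Gamma$ admissible and changes only the constant. By Karamata's theorem and Lemma 4.4 c),

$$n^3\Gamma(n)\asymp\varphi(n),\qquad1+\mathbb E(\tau\wedge n)\le C\varphi(n)/n.\tag{4.20}$$

For the upper bound, let $h$ be a function on $S$ that is bounded by 1 and 1-Lipschitz. Now put $\Psi_n(\zeta)=\mathbb E_\zeta\sum_{0\le t<n}h(\mathbb X_t)$. By Lemma 4.4 a), the oscillation of $\Psi_n$ on $\mathcal K$ is at most $C$. Stopping the stationary chain at $\tau$ gives

$$|\Psi_n(\zeta_0)-\Psi_n(\zeta^*)|\le C+2\,\mathbb E(\tau\wedge n\mid\zeta_0).$$

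Hence

$$\Big|\sum_{t=0}^{n-1}\operatorname{Cov}\big(h(\mathbb X_{-1}),h(\mathbb X_t)\big)\Big|=\big|\operatorname{Cov}\big(h(\mathbb X_{-1}),\Psi_n(\zeta_0)\big)\big|\le C\big(1+\mathbb E(\tau\wedge n)\big).$$

Summing over the sample and using (4.20), we obtain $\operatorname{Var}\sum_{t\le n}h(\mathbb X_t)\le C\varphi(n)$.

Each derivative $\partial_\theta^\alpha f(\cdot,\theta)$ is bounded and Lipschitz on $S$, uniformly in $\theta\in\Theta$. Sobolev's inequality on the cube thus gives

$$\mathbb E\sup_{\theta\in\Theta}U_n(\theta)^2\le C\sum_{|\alpha|\le4H+1}\int_\Theta\mathbb E\big(\partial^\alpha_\theta U_n(\theta)\big)^2\,d\theta\le C\varphi(n).$$

For the lower bound, consider the events

$$\big\{s_{-j}\ge\tfrac18,\ \ s_t\le\underline s\text{ for }-j<t\le2n-j\big\},\qquad0\le j<n.$$

Each has probability at least $\Gamma(n)/C$, by (4.16), stationarity and $P(\zeta_0\in\mathcal K)>0$. They are disjoint, since on the $j$th event $-j$ is the last time $t\le0$ with $s_t\ge1/8$. On each of them $U_n(\theta_0)\le-\rho\bar sn/2$. Therefore

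$$\operatorname{Var}U_n(\theta_0)\ge n^3\Gamma(n)/C\ge\varphi(n)/C .$$

Finally, $\sum_{t\le n}(X_t-\mathbb EX_t)-U_n(\theta_0)$ has second moment $O(n)=o(\varphi(n))$. ∎

**Proof of Theorem 3.1.** Let $l_n$ be integers with $l_n/\log n\to\infty$, and suppose that $n\Gamma(l_n)\to\infty$ along some sequence of sample sizes. Apply (4.16) successively to the first $\lceil c_*n\rceil$ cycles and use (4.15). Along that sequence, with probability tending to one, the sample contains $l_n$ consecutive indices with $s_t\le\bar s/2$.

By Hoeffding's inequality, the averages of $e_t-\mathbb Ee_t$ over all windows of length $l_n$ or $G$ tend to zero uniformly in probability. Also $\bar X_n\to\mathbb Ee_0+\rho\bar s$ almost surely. With probability tending to one, the residuals therefore have average at most $-\rho\bar s/4$ on this stretch and on each of its subwindows of length $G$. On that event,

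$$T_{1,n}\ge T_{2,n}\ge\frac{l_n}{C\sqrt n},\qquad\text{and}\qquad T_{3,n}\ge\frac{\sqrt G}C\quad\text{if }l_n>G.\tag{4.21}$$

Now put $l_n=1+\lceil\max(G,n\sqrt{\delta_n})\rceil$, which is $o(n)$. Choose increasing $n_j$ such that $L_j:=l_{n_j}\le4^{-j}n_j$, and let

$$\Gamma_2(x)=\max\Big\{x^{-2},\ \sup_{j\ge1}\frac{2^{-j}}{3L_j}\min\big((x/L_j)^{-1/2},(x/L_j)^{-2}\big)\Big\}.$$

The $j$th term has integral at most $2^{-j}$, and suprema preserve the two monotonicity conditions. So $\Gamma_2$ is admissible, and $n_j\Gamma_2(L_j)\ge2^j/3$.

Let $\Gamma_1$ be any function of the form (4.17), and take $\Gamma=(\Gamma_1+\Gamma_2)/2$. Part b) is (4.21) along $n_j$. For every $\gamma'\in(0,1)$ we have $n\Gamma_1(\lceil n^{\gamma'}\rceil)\to\infty$ along all integers. Applying (4.21) with $l_n=\lceil n^{\gamma'}\rceil$ and $\gamma'>\gamma+1/2$ proves a). ∎

**Proof of Corollary 3.2.** Put $\delta_n=|\Delta_n|+\sqrt{(\log n)/G}$. Let $N_n=n$ for the first two statistics and $N_n=G$ for the third. Under the alternative, Hoeffding's inequality and a union bound give

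$$T_n=O_P\big(\sqrt{N_n}\,|\Delta_n|+\sqrt{\log n}\big)=O_P\big(\delta_n\sqrt{N_n}\big).$$

By Theorem 3.1 b), the condition on the level forces $c_n/(\delta_n\sqrt{N_n})\to\infty$ along a subsequence. Along this subsequence the power tends to zero. ∎
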